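# Local Computation Does Not Help in Decentralized Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds a network needs to minimize a convex average of nonconvex local functions. Each agent knows its own function completely and has unlimited computing power. Only the length of each message is restricted. For $G$-Lipschitz, $\ell$-smooth local functions on a high-dimensional ball of radius $R$, we prove that two agents exchanging messages of polynomial length need
$$\tilde\Theta\Big(\min\Big\{(GR/\epsilon)^2,\ \sqrt{\ell R^2/\epsilon}\Big\}\Big)$$
rounds. On paths, rings and grids this bound is multiplied by the diameter. Thus no protocol improves by more than logarithmic factors on exchanging gradients and running a classical first-order method. Convex local functions require only $O(GR/\epsilon)$ rounds, so local nonconvexity can square the round complexity. The lower bound uses no oracle or linear-span assumption. Its proof splits a hard convex function into two Lipschitz secret shares and then applies an information-theoretic argument.

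## 1 Introduction

When data are spread over a network, local computation is usually much cheaper than communication. Many distributed methods therefore solve expensive local subproblems in order to communicate less often. This paper asks whether that exchange remains possible when the local functions are nonconvex.

We consider $m$ agents that jointly solve
$$\min_{x\in\mathbb R^d,\ \|x\|\le R}\ f(x):=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$
Agent $i$ holds $f_i$. The average $f$ is convex, but the $f_i$ need not be. Such sum-of-nonconvex problems arise in shift-and-invert PCA (Allen-Zhu 2018), and when agents protect their data with perturbations that sum to zero (Gade and Vaidya 2016).

Liu and Low (2024) gave an accelerated decentralized method for the smooth, strongly convex case and asked for more communication-efficient algorithms. Existing lower bounds do not determine how far such improvements can go, for two reasons.

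(i) The standard hard instances have convex local functions, so they cannot detect a cost of nonconvexity.

(ii) The standard round lower bounds assume that iterates lie in a span of gradients, or that agents see their own functions only through an oracle. This matters for nonconvex functions. An agent might compute a global minimizer, a convex envelope or an exact integral of its function, and transmit any encoding of the result.

We remove both limitations. Let
$$K:=\min\Big\{(GR/\epsilon)^2,\ \sqrt{\ell R^2/\epsilon}\Big\}\tag{2}$$
be the smaller of the classical iteration counts of the subgradient and accelerated gradient methods. Our main theorem shows that every randomized protocol needs $\tilde\Omega(\Delta K)$ rounds, where $\Delta$ is the distance between two large groups of agents. The bound depends only logarithmically on the message length.

The main consequence comes from the first term of (2). For Lipschitz problems, local computation reduces the number of rounds from $\epsilon^{-2}$ to $\epsilon^{-1}$ when each $f_i$ is convex. We show that this saving disappears, up to logarithms, when only the average is convex. To our knowledge, this is the first polynomial separation between the round complexities of the two classes that holds for arbitrary protocols.

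**Paper Organization.** Section 2 reviews related work and Section 3 defines the model. Section 4 records the upper bounds. Section 5 presents the construction and the main theorem, Section 6 outlines the proof, and Section 7 concludes. Complete proofs are in the appendix.

## 2 Related Work

### 2.1 Decentralized First-Order Methods

**$f_i$ is convex.** Arjevani and Shamir (2015) and Scaman et al. (2017, 2018) proved round lower bounds under span-type assumptions. Woodworth et al. (2018) treated randomized algorithms with oracle access. In these models the optimal dependence on accuracy for Lipschitz functions is $GR/\epsilon$.

**$f_i$ is nonconvex.** Let $\kappa$ be the condition number, $\gamma$ the spectral gap of the gossip matrix, and $n$ the number of components per agent. The method of Liu and Low (2024) uses $\tilde O((\sqrt n+n^{1/4}\sqrt\kappa)/\sqrt\gamma)$ rounds. With full gradients, Ye et al. (2023) use $\tilde O(\sqrt{\kappa/\gamma})$. For span methods, Kovalev et al. (2026) and Yarmoshik and Klimenko (2026) show that bounds stated in the global condition number must contain an extra logarithm. For Lipschitz functions, Scaman et al. (2018) observe that their randomized smoothing method needs only a convex average, but its rate depends on the dimension.

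### 2.2 Unconditional Communication Lower Bounds

Tsitsiklis and Luo (1987), Vempala, Wang and Woodruff (2020), and Alistarh and Korhonen (2020) bound the total number of bits needed for convex problems. Those bounds are polynomial in the dimension, so they do not force many rounds when messages can have arbitrary polynomial length. Arjevani and Shamir (2015) give an unconditional bound for one round. Babichenko, Dobzinski and Nisan (2019) study local optimization of a sum that need not be convex.

Our proof borrows three ideas.

- The maximum of shifted coordinates is the hard function of Nemirovski (1994) for parallel optimization; see also Bubeck et al. (2019).
- Hiding one large difference among many small ones is the gap-$\ell_\infty$ problem of Saks and Sun (2002). We use the Hellinger-distance technique that Bar-Yossef et al. (2004) applied to it, within a problem resembling pointer chasing (Nisan and Wigderson 1993).
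- The second-moment calculation for a path planted in a tree follows Arias-Castro et al. (2008).

The main new ingredient is a family of convex functions for which such hiding increases the Lipschitz constant by only a polylogarithmic factor.

| Result | Local functions | Algorithms | Rounds |
|---|---|---|---|
| Arjevani and Shamir (2015); Scaman et al. (2018) | convex | span methods | $\Theta(GR/\epsilon)$ |
| Subgradient method | nonconvex | upper bound | $O((GR/\epsilon)^2)$ |
| Scaman et al. (2018) | nonconvex | upper bound | $O(d^{1/4}GR/\epsilon)$ |
| **This paper** | nonconvex | **all protocols** | $\tilde\Omega((GR/\epsilon)^2)$ |

*Table 1: Two agents with $G$-Lipschitz functions and a convex average. Lower bounds assume sufficiently large dimension.*

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $B_R$ for the ball of radius $R$, and $(t)_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants whose values may change. The notations $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors in $m$, $K$ and the message length $S$.

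### 3.2 Problem Formulation

**Definition 3.1.** The class $\mathcal F(G,\ell,R)$ consists of tuples $(f_1,\dots,f_m)$ of continuously differentiable functions on $B_R$ such that:

1. $\|\nabla f_i\|\le G$ for every $i$;
2. every $\nabla f_i$ is $\ell$-Lipschitz, where $\ell=\infty$ imposes no condition;
3. the average $f$ is convex.

We assume $K\ge1$ throughout. The agents are the vertices of a known connected graph with diameter $D$.

**Definition 3.2.** In each round of an *$S$-bit protocol*, every agent sends an $S$-bit string to each neighbor. Each string is an arbitrary function of the agent's entire local function, its received messages, and public randomness. After a fixed number of rounds, each agent outputs a point of $B_R$. The protocol *solves* a class if, on every instance, with probability at least $2/3$, some output or the average of the outputs satisfies $f(x)-\min_{B_R}f\le\epsilon$.

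Some limit on $S$ is necessary, because otherwise the agents could transmit their functions.

## 4 Convergence Analysis of First-Order Protocols

The following bounds are standard. We record them in this model for comparison.

**Theorem 4.1.** With $S=O(d\log(2mdGR/\epsilon))$, a deterministic protocol solves $\mathcal F(G,\ell,R)$ in $O(DK)$ rounds. If every $f_i$ is convex, then $O(D\,GR/\epsilon)$ rounds suffice, even for $\ell=\infty$.

**Remark 4.2.** For the second bound, each agent replaces its function by its Moreau envelope, as suggested by Arjevani and Shamir (2015). Theorem 5.1 shows that no local preprocessing achieves a comparable saving for nonconvex functions.

## 5 The Lower Bound

### 5.1 The Construction

Let $V$ be the node set of a complete 4-ary tree with $T\ge2$ levels. The depth of $v$ is $|v|\in\{1,\dots,T\}$, and $V_v$ is the subtree rooted at $v$, including $v$. Let $\mathcal P$ be the set of root-to-leaf paths and $\mathcal P_v$ the set of paths through $v$. The node of a path $P$ at depth $j$ is $P_j$.

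**A Convex Function for Each Path.** For $z\in\mathbb R^V$, define
$$\hat z_u=(|z_u|-1)_+,\qquad M_v(z)=\Big(\sum_{u\in V_v}\hat z_u^2\Big)^{1/2},\qquad N_v(z)=(M_v(z)-1)_+.$$
We call $M_v$ the *mass* of $v$. Both $M_v$ and $N_v$ are convex and 1-Lipschitz. Let $\nu(j)$ be the exponent of 2 in the integer $j$, and set
$$\Lambda=10+8\log_2T,\qquad \Lambda_w=\Lambda+4\nu(|w|)\in[\Lambda,\tfrac32\Lambda].$$
For $w\in P$, define
$$J_w(P)=\max\{N_u(z):u\notin P,\ \mathrm{parent}(u)\in P,\ |u|\ge|w|\},$$
and let
$$h_P(z)=\max_{w\in P}\big\{-z_w-8|w|+\Lambda_wJ_w(P)\big\}.\tag{3}$$
This function is convex. It rewards large coordinates along $P$ and penalizes mass that branches away from $P$.

The term $\nu(|w|)$ controls signed sums of these functions. Without it, paths that branch off at $T$ different depths could select $T$ different coordinates in (3). A signed sum could then have a gradient of norm $\sqrt T$, which would erase the separation.

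**Secret Sharing.** We smooth $h_P$ and embed it in dimension $O(T^9)$ to obtain a convex function $g_P$. We then write
$$g_P=\sum_{v\in P}\varphi_v$$
with public functions $\varphi_v$. One group of agents receives $\sum_v(a_v/Q)\varphi_v$ and another receives $-\sum_v(b_v/Q)\varphi_v$, where $a_v,b_v\in\{0,\dots,Q\}$. The labels satisfy $a_v-b_v=Q$ on $P$ and $|a_v-b_v|\le1$ elsewhere. The two shares therefore add up to $g_P$ plus a small error. Adding a small quadratic restores convexity.

**Noise.** The small differences off $P$ are necessary. If $a_v=b_v$ there, the vector $a-b$ would be sparse, and a linear sketch would recover $P$ in one round.

### 5.2 Main Theorem

**Theorem 5.1.** There are absolute constants $c,C,K_0>0$ with the following property. Suppose the network contains two disjoint sets $\mathcal A,\mathcal B$ at distance $\Delta$, each with at least $m/3$ agents. If $K\ge K_0$ and $d\ge CK^9$, then every $S$-bit protocol that solves $\mathcal F(G,\ell,R)$ uses at least
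$$\Delta\left(\frac{cK}{\log^9K\,\log(mSK)}-2\right)$$
rounds. This remains true when all $f_i$ are infinitely differentiable and $f$ is $\epsilon/(2R^2)$-strongly convex.

Combining Theorems 4.1 and 5.1 gives the following.

**Corollary 5.2.** Let $d\ge CK^9$ and let $S$ be at least the message length in Theorem 4.1. On networks with $\Delta=\Omega(D)$, the round complexity of $\mathcal F(G,\ell,R)$ is $\tilde\Theta(DK)$. In particular, two agents with Lipschitz functions need $\tilde\Theta((GR/\epsilon)^2)$ rounds, whereas $O(GR/\epsilon)$ rounds suffice if both functions are convex.

Taking $R=\sqrt{\epsilon/(2\sigma)}$ in Theorem 5.1 gives the strongly convex form.

**Corollary 5.3.** For $\sigma$-strongly convex averages on a ball, the worst-case number of rounds in sufficiently high dimension is
$$\tilde\Omega\Big(\Delta\min\Big\{\frac{G^2}{\sigma\epsilon},\ \sqrt{\ell/\sigma}\Big\}\Big).$$

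**Remark 5.4.** Consider a path whose number $m$ of agents is divisible by three, with gossip matrix $W=I-\frac14\mathrm{Laplacian}$. Then $\gamma=\sin^2(\pi/2m)\ge m^{-2}$, and we may take $\Delta\ge m/3\ge1/(3\sqrt\gamma)$. The bounds therefore carry the usual factor $\gamma^{-1/2}$.

**Remark 5.5.** Some polynomial requirement on $d$ is necessary. Randomized smoothing beats $(GR/\epsilon)^2$ rounds when $d\ll(GR/\epsilon)^4$.

## 6 Proof Sketch of Theorem 5.1

The proof has a geometric stage and a communication stage. The first lemma bounds signed combinations of the exponentially many functions $h_P$. Call $\mu:\mathcal P\to\mathbb R$ *balanced* if $|\mu(\mathcal P_v)|\le1$ for all $v$, where $\mu(\mathcal S)=\sum_{P\in\mathcal S}\mu(P)$.

**Lemma 6.1.** Suppose every $h_P$ is differentiable at $z$. Then each $\nabla h_P(z)$ is supported on the root and the children of nodes with positive mass. If also $M_{\rm root}(z)\le30T^2$, then every balanced $\mu$ satisfies
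$$\Big\|\sum_P\mu(P)\nabla h_P(z)\Big\|\le C\log^{9/2}T.$$

Smoothing and embedding then yield the public functions.

**Lemma 6.2.** Let $R_0=15T^{3/2}$ and $d\ge CT^9$. There are unit vectors $U_v\in\mathbb R^d$, infinitely differentiable functions $\varphi_v$, and a number $1\le\Gamma\le C\log^{9/2}T$ such that the following hold on $B_{R_0}$.

(a) For every $\zeta\in[-1,1]^V$, the gradient and Hessian of $\sum_v\zeta_v\varphi_v$ have norm at most $\Gamma$.

(b) Each $g_P=\sum_{v\in P}\varphi_v$ is convex, and
$$\min g_P\le-10T,\qquad g_P(x)\ge-\langle U_{P_T},x\rangle-8T.$$

(c) For each $x$, at most $1800T^3$ nodes satisfy $|\langle U_v,x\rangle|\ge1/2$.

By (b) and (c), an approximate minimizer gives a short list containing the leaf $P_T$. The second stage shows that finding such a list takes many rounds.

Define the *hidden-path distribution* for an integer $Q\ge1$ as follows.

1. Choose $P\in\mathcal P$ uniformly, and set $(a_v,b_v)=(Q,0)$ on $P$.
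2. For each $v\notin P$, independently draw $s_v\in\{0,\dots,2Q\}$. The values $0$ and $2Q$ each have probability $1/3$, and the other values share the remaining probability equally.
3. For each $v\notin P$, obtain $a_v$ and $b_v$ by rounding $s_v/2$ to a nearest integer, breaking ties with independent fair coins.

**Lemma 6.3.** Alice receives $a$ and Bob receives $b$ from the hidden-path distribution. They exchange $S$-bit messages for $r$ simultaneous rounds, and each then lists at most $n$ leaves. Let $L=\lceil C\log(TQSn)\rceil$ with $C$ sufficiently large. If $1+(r+1)L\le T$, then $P_T$ appears in a list with probability at most $1/2$.

Theorem 5.1 follows by simulating $\Delta$ network rounds with one two-party round and rescaling.

## 7 Conclusions and Future Work

In high dimension, the round complexity of sum-of-nonconvex optimization matches the classical first-order iteration count up to logarithms, regardless of local computing power. For Lipschitz problems, the known quadratic saving in communication therefore depends on convexity of the individual functions.

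We have not optimized the logarithmic factors or the dimension $K^9$. The theorem also does not determine the complexity for arbitrary protocols when the local functions are nonsmooth but have only a small amount of negative curvature.

# Appendix

Appendices A, B and C prove Lemmas 6.1, 6.2 and 6.3. Appendix D combines them to prove Theorem 5.1. Appendix E proves Theorem 4.1.

## A Proof of Lemma 6.1

Fix $z$. For $w\in P$, write $t_w=-z_w-8|w|+\Lambda_wJ_w(P)$. We use three facts that follow directly from the definitions:

- $|z_u|\le M_v+1$ for $u\in V_v$.
- $J_w(P)$ is nonincreasing in the depth of $w$.
- If $v\in P$ lies strictly below $u\in P$, then $J_v(P)\le N_u$.

The function $h_P$ is a maximum of convex *pieces* $-z_w-8|w|+\Lambda_wN_u$. Since $h_P$ is differentiable at $z$, every subgradient of an active piece equals $\nabla h_P(z)$. For $N_u$ we use the subgradient $q_u$ given by
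$$(q_u)_v=\operatorname{sign}(z_v)\hat z_v/M_u\quad\text{if }M_u>1\text{ and }v\in V_u,$$
and $(q_u)_v=0$ otherwise. Thus $\nabla h_P(z)=-e_w+\Lambda_wq_u$ for any active piece $(w,u)$.

### A.1 Few Branches Matter

Call a node $u$ *dead* if at least one of the following holds.

(D1) $M_u\le1$.

(D2) Some ancestor $w$ of $u$, possibly $u$ itself, has a sibling $w'$ with $M_w\le2M_{w'}$ and $M_u\le M_{w'}/2$.

All other nodes are *live*. Descendants of dead nodes are dead, so the live nodes form a rooted tree, possibly empty.

**Lemma A.1.** If $v\in P$ lies strictly below a dead node, then $t_v<h_P(z)$. The live tree has at most 64 leaves.

*Proof.* Let $u$ be the dead node. Under (D1), $J_v(P)=0$, and hence
$$t_v\le2-8|v|<-2-8|u|\le t_u.$$
Under (D2), we have $N_u\le N_{w'}/2$ and $J_w(P)\ge N_{w'}$. Therefore
$$\begin{aligned}
t_w-t_v&\ge8-(M_w+1)-(M_u+1)+\Lambda N_{w'}-\tfrac32\Lambda N_u\\
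&\ge6-\tfrac52M_{w'}+\tfrac14\Lambda N_{w'}>0,
\end{aligned}$$
where we used $M_{w'}\le N_{w'}+1$ and $\Lambda\ge10$.

If the live tree branches, let $v$ be its highest node with two live children. Let $M$ be the largest mass of a child of $v$, and fix a child attaining it. By (D2), any other live child has mass greater than $M/2$. Hence every child of $v$ has a sibling of mass at least $M/2$.

Applying (D2) again, every live node strictly below $v$ has mass greater than $M/4$. The live leaves have disjoint subtrees, whose squared masses sum to at most $4M^2$. There are therefore at most 64 of them. ∎

In particular, a maximizing node $w$ in (3) is the root or has a live parent. The formula $\nabla h_P=-e_w+\Lambda_wq_u$ now proves the support statement of Lemma 6.1. From here on, assume $M_{\rm root}\le30T^2$.

### A.2 Few Depths Matter

Split each root-to-leaf path of the live tree into maximal *runs* on which $\lfloor\log_2M_v\rfloor$ is constant. Live masses lie in $(1,30T^2]$, so there are $O(\log T)$ runs in total. Mark the following nodes:

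1. the root;
2. the last node of each run, and its children;
3. the children of a node $v$ in a run, whenever $\nu(|v|+1)\ge\nu(|w|)$ for every $w$ in that run from its start through $v$.

Between two distinct integers with equal $\nu$ lies an integer with larger $\nu$. Thus the values $\nu(|v|+1)$ strictly increase over the applications of rule 3 within a run. Each run contributes $O(\log T)$ marks, so $O(\log^2T)$ nodes are marked.

**Lemma A.2.** Let $w^*$ be the deepest marked node on $P$. Then $t_w<h_P(z)$ for every $w\in P$ strictly below $w^*$.

*Proof.* Let $v$ be the parent of $w$. If $v$ is dead, apply Lemma A.1. Otherwise take a run containing $v$, with last node $v^\dagger$.

Since $w$ is unmarked, $v\ne v^\dagger$, and the run contains a strict ancestor $w'$ of $w$ with $\nu(|w'|)>\nu(|w|)$. The node $v^\dagger$ is marked and is at least as deep as $w$, so $v^\dagger\notin P$. It lies below $v$, which gives $J_{w'}(P)\ge N_{v^\dagger}$.

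We also have $M_{w'}<2M_{v^\dagger}$ and $\Lambda_{w'}\ge\Lambda_w+4$. Hence
$$t_{w'}-t_w\ge8-2(M_{w'}+1)+4J_{w'}(P)\ge6-4M_{v^\dagger}+4N_{v^\dagger}\ge2.\qquad∎$$

### A.3 Summing the Gradients

Partition $\mathcal P$ according to the deepest marked node. The class $\mathcal S$ of $w^*$ is $\mathcal P_{w^*}$ with some number $n_{\mathcal S}$ of disjoint sets $\mathcal P_v$ removed. Each marked node is removed at most once, so
$$\sum_{\mathcal S}(1+n_{\mathcal S})=O(\log^2T).\tag{4}$$
Since $\mu$ is balanced,
$$|\mu(\mathcal S\cap\mathcal P_v)|\le1+n_{\mathcal S}\qquad(v\in V_{w^*}).\tag{5}$$

Fix a class. If $w^*$ is a leaf, the class is one path and contributes $O(\Lambda)$. Otherwise order $V_{w^*}$ by nonincreasing mass, placing ancestors first in ties. Write the order as $v_0=w^*,v_1,\dots$, and let $v_0,\dots,v_k$ be its longest initial segment that forms a downward path.

For $P\in\mathcal S$, let $i(P)$ be the first index with $v_i\notin P$. The parent of $v_{k+1}$ precedes it in the order and is not $v_k$. Hence $i(P)\le k+1$, and for $1\le i\le k+1$,
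$$i(P)\ge i\iff P\in\mathcal P_{v_{i-1}}.$$
Set $\beta_i=\mu(\{P\in\mathcal S:i(P)=i\})$ and $b=2(1+n_{\mathcal S})$. By (5),
$$\Big|\sum_{i\in I}\beta_i\Big|\le b\quad\text{for every interval }I.\tag{6}$$

By Lemma A.2, only pieces with $|w|\le|w^*|$ matter. Those with $|u|\le|w^*|$ are the same for all $P\in\mathcal S$; call their maximum $C_{\mathcal S}$, with value $-\infty$ if there are none. Among the remaining pieces, $u=v_{i(P)}$ is a best choice. Thus
$$h_P(z)=\max\Big\{C_{\mathcal S},\ \max_{w\in P,\ |w|\le|w^*|}\big(-z_w-8|w|+\Lambda_wN_{v_{i(P)}}\big)\Big\}.$$

As a function of $N_{v_{i(P)}}$, this is a fixed maximum of lines with $O(\log T)$ distinct slopes. Since $N_{v_i}$ is nonincreasing in $i$, the indices split into $O(\log T)$ intervals. On each interval, $\nabla h_P$ is either one fixed vector of norm $O(\Lambda)$, or equals $-e_w+\Lambda_wq_{v_{i(P)}}$ for one fixed $w$. By (6), fixed vectors contribute $O(b\Lambda)$ per interval.

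It remains to bound $\sum_{i\in I}\beta_iq_{v_i}$. The index $k+1$ contributes at most $b$, and indices with $M_{v_i}\le1$ contribute zero. Let $[i_0,i_1]$ be the rest of $I$.

For $u\in V_{v_{i_0}}$, let $j(u)\le i_1$ be the last index with $u\in V_{v_{j(u)}}$. The weights $1/M_{v_i}$ are nondecreasing, so summation by parts and (6) give
$$\Big|\sum_{i=i_0}^{i_1}\beta_i(q_{v_i})_u\Big|\le\frac{b\,\hat z_u}{M_{v_{j(u)}}}.$$
Squaring and summing over $u$, and using $1-t\le\ln(1/t)$, we obtain
$$\Big\|\sum_{i=i_0}^{i_1}\beta_iq_{v_i}\Big\|^2\le b^2\Big(1+\sum_{i=i_0}^{i_1-1}\frac{M_{v_i}^2-M_{v_{i+1}}^2}{M_{v_i}^2}\Big)\le b^2\big(1+2\ln(30T^2)\big).$$

The class therefore contributes $O((1+n_{\mathcal S})\Lambda\log^{3/2}T)$. Summing with (4) gives $O(\log^{9/2}T)$. ∎

## B Proof of Lemma 6.2

### B.1 Embedding

Let $n_0=9000T^4$. Choose unit vectors satisfying $|\langle U_v,U_w\rangle|\le1/n_0$ for $v\ne w$. By Hoeffding's inequality and a union bound, random normalized sign vectors have this property with positive probability when $d\ge Cn_0^2\log|V|$. This requirement is $O(T^9)$.

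Let $U$ be the matrix with these columns. By Gershgorin's theorem, any set of at most $n_0$ columns has operator norm at most $\sqrt2$.

Fix $x\in B_{R_0}$ and set $z=U^\top x$. Any $n_0$ or fewer coordinates of $z$ have squared norm at most $2R_0^2$. Consequently, the set $E=\{v:|z_v|\ge1/2\}$ has size at most $8R_0^2=1800T^3$. This proves (c).

### B.2 Smoothing

Fix an even, infinitely differentiable density $p$ supported on $[-1/2,1/2]$ with $I_p=\int(p')^2/p<\infty$. Let $\xi\in\mathbb R^V$ have independent coordinates with density $p$. Define
$$\tilde h_P(z)=\mathbb E\,h_P(z+\xi),\qquad g_P(x)=\tilde h_P(U^\top x).$$
These functions are convex and infinitely differentiable. Jensen's inequality gives
$$g_P(x)\ge h_P(U^\top x)\ge-\langle U_{P_T},x\rangle-8T.$$

The point $x^\circ=10T\sum_{v\in P}U_v$ has norm at most $10T\sqrt{2T}\le R_0$. The coordinates of $U^\top x^\circ$ are within $1/2$ of $10T$ on $P$, and within $1/2$ of zero elsewhere. Every $J_w(P)$ therefore vanishes at $U^\top x^\circ+\xi$, and $g_P(x^\circ)\le-10T$.

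Now let $\mu$ be balanced and put $H=\sum_P\mu(P)h_P$. For $z=U^\top x$ as above, only coordinates in $E$ contribute to masses at $z+\xi$. Hence
$$M_{\rm root}(z+\xi)\le\sqrt2R_0\le30T^2.$$
Lemma 6.1 gives $\|\nabla H(z+\xi)\|\le C\log^{9/2}T$ almost surely, which bounds the gradient of $\tilde H=\sum_P\mu(P)\tilde h_P$. Integration by parts gives
$$\nabla^2\tilde H(z)y=-\mathbb E\Big[\nabla H(z+\xi)\sum_vy_v\frac{p'(\xi_v)}{p(\xi_v)}\Big].$$
The scalar sum has second moment $I_p\|y\|^2$. Thus $\|\nabla^2\tilde H(z)\|\le C\log^{9/2}T$ as well.

Let $Z$ consist of the root and the children of all nodes whose subtrees meet $E$. Then $|Z|\le1+4T|E|\le n_0$. By Lemma 6.1, $\nabla\tilde H$ is supported on $Z$ throughout a neighborhood of $z$. Its Hessian is therefore supported on $Z\times Z$.

The columns indexed by $Z$ have operator norm at most $\sqrt2$. By the chain rule, the gradient and Hessian of $\sum_P\mu(P)g_P$ have norm $O(\log^{9/2}T)$ on $B_{R_0}$.

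### B.3 The Public Functions

Let $\lambda_v$ be the uniform probability measure on $\mathcal P_v$, with $\lambda_{\mathrm{parent(root)}}=0$. Define
$$\varphi_v=\sum_P\big(\lambda_v(P)-\lambda_{\mathrm{parent}(v)}(P)\big)g_P.$$
The sum along a path $P$ telescopes to $g_P$. Together with Section B.2, this proves (b).

For $\zeta\in[-1,1]^V$, we have $\sum_v\zeta_v\varphi_v=\sum_P\mu(P)g_P$, where
$$\mu=\sum_v\zeta_v(\lambda_v-\lambda_{\mathrm{parent}(v)}).$$
Consider $\mu(\mathcal P_u)$. The root contributes at most 1. Any other node contributes only if its parent is a strict ancestor of $u$. If that parent is $j$ levels above $u$, its four children together contribute at most
$$(4^{1-j}-4^{-j})+3\cdot4^{-j}=6\cdot4^{-j}.$$
Thus $\mu/3$ is balanced, and (a) follows from Section B.2. ∎

## C Proof of Lemma 6.3

By fixing its randomness, we may assume the protocol is deterministic.

### C.1 Established Results

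Write $d_H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_2$. This is a metric bounded by $\sqrt2$, and $d_H^2$ is at most the Kullback–Leibler divergence.

If the two inputs are independent, the probability of a transcript $\tau$ factors as $A(\tau)B(\tau)$. Here $A(\tau)$ is the probability that Alice's input produces her messages in $\tau$ when given Bob's preceding messages, and $B(\tau)$ is defined symmetrically.

Let $A',B'$ be the factors for other input distributions. The arithmetic–geometric mean inequality gives
$$\sum_\tau\sqrt{AA'}(B+B')\ge2\sum_\tau\sqrt{AA'BB'}.$$
Equivalently,
$$d_H^2(AB,A'B)+d_H^2(AB',A'B')\le2d_H^2(AB,A'B'),$$
which is the Pythagorean lemma of Bar-Yossef et al. (2004). It implies
$$\Pr_{\tau\sim AB}\big[A'(\tau)<\tfrac12A(\tau)\big]\le\frac{d_H^2(AB,A'B)}{(1-2^{-1/2})^2}\le34\,d_H(AB,A'B').\tag{7}$$

### C.2 Supporting Lemmas

Fix a prefix $P_1,\dots,P_k$, and give its nodes the inputs $(a_v,b_v)=(Q,0)$. Let $t$ assign a label in $\{0,\dots,2Q\}$ to every other node. At those nodes, the parties receive independent roundings of $t_v/2$. Let $\Pi(t)$ be the resulting distribution of a transcript of any fixed number, at most $r$, of rounds.

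Define
$$\iota_v(t)=d_H\big(\Pi(t-e_v),\Pi(t+e_v)\big)$$
if $t_v$ is odd, and $\iota_v(t)=0$ otherwise.

**Lemma C.1.** For every $t$, we have $\sum_v\iota_v(t)^2\le16TS$.

*Proof.* For odd $t_v$, the pair $(a_v,b_v)$ has four equally likely values. Conditioning on its two diagonal values gives $\Pi(t\pm e_v)$. The triangle inequality and the divergence bound yield
$$\iota_v(t)^2\le2\sum_\pm\mathrm{KL}\big(\Pi(t\pm e_v)\,\|\,\Pi(t)\big)\le8I(\tau;a_v,b_v).$$
For fixed $t$, these pairs are independent across nodes. Their mutual informations with $\tau$ therefore sum to at most the entropy of $\tau$, which is at most $2TS$. ∎

Set $\omega=\sqrt{8Q(3/4)^L}$.

**Lemma C.2.** Fix a depth $j\ge k+L$ and labels $\chi_{k+1},\dots,\chi_T$, with $\chi_i\in\{0,2Q\}$ for $i\ne j$. Extend the prefix uniformly to a path $P$. Put $t_{P_i}=\chi_i$ for $i>k$, and draw the labels off $P$ independently with the law of $s_v$. If nonnegative functions $y_v$ satisfy $\sum_vy_v(t)^2\le Y^2$ for all $t$, then
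$$\mathbb E\,y_{P_j}(t)\le Y\omega.$$

*Proof.* Let $\pi$ be the law of $s_v$. Let $\mathbb E_0$ denote expectation when all labels outside the prefix are independent with law $\pi$. Then
$$\mathbb E\,y_{P_j}(t)=\mathbb E_0\sum_vy_v(t)Z_v(t),$$
where
$$Z_v(t)=\mathbb E_P\Big[\mathbf 1\{P_j=v\}\prod_{i>k}\frac{\mathbf 1\{t_{P_i}=\chi_i\}}{\pi(\chi_i)}\Big].$$

Expand $\sum_v\mathbb E_0Z_v^2$ using two independent extensions of the prefix. A node on only one path contributes the factor 1. A shared node at depth $i$ contributes $1/\pi(\chi_i)$, which equals 3 for $i\ne j$ and is at most $6Q$ for $i=j$.

The paths agree through depth $j$ with probability $4^{-(j-k)}$. Given this, they share exactly $i$ further nodes with probability at most $4^{-i}$. Hence
$$\sum_v\mathbb E_0Z_v^2\le4^{-(j-k)}3^{j-k-1}\cdot6Q\sum_{i\ge0}(3/4)^i\le\omega^2.$$
The Cauchy–Schwarz inequality completes the proof. ∎

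**Lemma C.3.** Draw the extension $P$ and the labels off $P$ as in Lemma C.2. Let $t$ give all nodes $P_i$ with $i>k$ one fixed extreme label, either $0$ or $2Q$. Obtain $t'$ by switching to the opposite extreme on the nodes $P_i$ with $i>k+L$. Then
$$\mathbb E\,d_H(\Pi(t),\Pi(t'))\le\eta:=4TQ\sqrt{TS}\,\omega.$$

*Proof.* Change the nodes one at a time, moving each label in $Q$ steps of size two. The distance across a step at depth $j$ is $\iota_{P_j}$ evaluated at the intermediate odd label. All other labels on the extension are then extreme and depend only on depth.

Lemmas C.1 and C.2 bound the expected distance of each step by $4\sqrt{TS}\,\omega$. There are at most $TQ$ steps. ∎

### C.3 Analysis of the Rounds

Condition on $P$ and the labels $s$ off $P$. The two inputs are now independent; let $A,B$ be their transcript factors.

Let $A^k$ be Alice's factor after changing $a_{P_i}$ to $0$ for all $i>k$. Let $B^k$ be Bob's factor after changing $b_{P_i}$ to $Q$ for all $i>k$. Put $k_i=1+iL$. For the transcript $\tau_i$ of the first $i$ rounds, define
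$$\mathcal E_i=\big\{A^{k_i}(\tau_i)\ge\tfrac12A(\tau_i)\ \text{ and }\ B^{k_i}(\tau_i)\ge\tfrac12B(\tau_i)\big\}.$$
The event $\mathcal E_0$ always holds.

Fix $i<r$ and write $k=k_i$. Whether Alice's inequality in $\mathcal E_{i+1}$ fails depends only on $\tau_i$ and her next message. The probability of that pair is $A(\tau_{i+1})B(\tau_i)$. On $\mathcal E_i$, it is at most $2A(\tau_{i+1})B^k(\tau_i)$. Therefore
$$\Pr[\mathcal E_i,\ \text{Alice's next inequality fails}]\le2\Pr_{AB^k}\big[A^{k+L}(\tau_{i+1})<\tfrac12A(\tau_{i+1})\big].\tag{8}$$

Under $AB^k$, both parties hold $Q$ on the path below depth $k$. This is the distribution $\Pi(t)$ of Lemma C.3. The corresponding $\Pi(t')$ has Alice's factor $A^{k+L}$. By (7) and Lemma C.3, the average of (8) over $P$ and $s$ is at most $68\eta$.

The same argument applies to Bob with the extreme labels exchanged. Summing over the first round at which an event fails gives
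$$\Pr[\mathcal E_r\text{ fails}]\le136T\eta.$$

Alice's final list depends on $(a,\tau_r)$. On $\mathcal E_r$, the probability of each such pair is at most twice its probability after replacing $B$ by $B^{k_r}$. In that modified experiment, both inputs are generated from the prefix of length $k_r$ and a common label vector $t$.

Let $y_v(t)$ be the probability that Alice lists $v$ in this experiment. Then $\sum_vy_v^2\le\sum_vy_v\le n$. Since $T\ge k_r+L$, Lemma C.2 shows that she lists $P_T$ there with probability at most $\sqrt n\,\omega$. The same holds for Bob.

The total success probability is thus at most
$$136T\eta+4\sqrt n\,\omega.$$
This is a fixed polynomial in $T,Q,S,n$ times $(3/4)^{L/2}$ at most, so it is at most $1/2$ for the stated choice of $L$. ∎

## D Proof of Theorem 5.1

**The instance.** Use Lemma 6.2, and set $\theta=T/R_0^2$ and $Q=\lceil2\Gamma/\theta\rceil$. Draw $(P,a,b)$ from the hidden-path distribution. On $B_{R_0}$, define
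$$f_i(x)=\begin{cases}
\dfrac m{|\mathcal A|}\Big(\dfrac1Q\sum_va_v\varphi_v(x)+\dfrac\theta2\|x\|^2\Big),&i\in\mathcal A,\\[2mm]
-\dfrac m{|\mathcal B|\,Q}\sum_vb_v\varphi_v(x),&i\in\mathcal B,\\[2mm]
0,&\text{otherwise}.
\end{cases}$$
Every gradient and Hessian has norm at most $6\Gamma$. The average is
$$f=g_P+e+\tfrac\theta2\|\cdot\|^2,\qquad e=\frac1Q\sum_{v\notin P}(a_v-b_v)\varphi_v.$$
By Lemma 6.2(a), the gradient and Hessian of $e$ have norm at most $\Gamma/Q\le\theta/2$. Thus $f$ is $\theta/2$-strongly convex for every possible draw.

The values of $e$ on the ball differ by at most $\theta R_0\le1/15$, and the quadratic lies in $[0,T/2]$. If $\langle U_{P_T},x\rangle<1/2$, Lemma 6.2(b) therefore gives
$$f(x)-\min f\ge2T-\tfrac12-\tfrac1{15}-\tfrac T2>T.\tag{9}$$

**Rescaling.** Replace $f_i(x)$ by $(\epsilon/T)f_i(R_0x/R)$. The average becomes $\epsilon/(2R^2)$-strongly convex on $B_R$, and the threshold in (9) becomes $\epsilon$. The local Lipschitz and smoothness constants are at most
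$$\frac{90\,\Gamma\sqrt T\,\epsilon}{R}\qquad\text{and}\qquad\frac{1350\,\Gamma T^2\epsilon}{R^2}.$$
Choose $T=\lfloor cK/\log^9K\rfloor$ with $c$ sufficiently small, and take $K_0$ large enough that $T\ge2$. Since $\Gamma=O(\log^{9/2}T)$, these constants are at most $G$ and $\ell$. Every instance then belongs to $\mathcal F(G,\ell,R)$.

**Simulation.** Suppose a network protocol solves these instances in at most $r\Delta$ rounds. Alice knows all local functions outside $\mathcal B$, and Bob knows all local functions outside $\mathcal A$. Divide the execution into phases of $\Delta$ rounds, and maintain the invariant that both know all messages from previous phases.

Given that history, a message sent during the current phase depends only on inputs within distance $\Delta-1$ of its sender. Alice can therefore compute all messages sent by $\mathcal A$ in the phase, and Bob can compute all messages sent by $\mathcal B$. They exchange these messages using at most $m^3S$ bits each. Both can then simulate the remaining agents, whose inputs are public. This restores the invariant.

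After $r$ phases, each network output $x$ is known to at least one party. That party lists the leaves $v$ with $\langle U_v,R_0x/R\rangle\ge1/2$. By Lemma 6.2(c), each party lists at most $1800mT^3$ leaves.

By (9), a list contains $P_T$ whenever some output is $\epsilon$-optimal. The same holds when the average output is $\epsilon$-optimal, because the inner product is linear. The two-party protocol thus succeeds with probability at least $2/3$.

Lemma 6.3 now forces $1+(r+1)L>T$, where $L=O(\log(mST))$. A protocol with $\mathcal R$ rounds admits $r=\lceil\mathcal R/\Delta\rceil$, so
$$\mathcal R\ge\Delta\Big(\frac{T-1}{L}-2\Big).$$
Substituting the value of $T$ proves the theorem. ∎

## E Proof of Theorem 4.1

Choose a spanning tree of depth at most $D$. Its root runs a first-order method, broadcasts each query point, and collects the sum of the local gradients. Each iteration takes $O(D)$ rounds.

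Round each transmitted point to a point of $B_R$ within distance $\delta R$, and each partial gradient sum to accuracy $\delta G$. This takes $O(d\log(2md/\delta))$ bits per message. For a query $x$, the root obtains a vector $g$ within $\delta G$ of $\nabla f(x')$, where $\|x'-x\|\le\delta R$.

For a minimizer $x^*$, convexity and the Lipschitz bound give
$$f(x)-f(x^*)\le\langle g,x-x^*\rangle+O(\delta GR).$$
The averaged projected subgradient method therefore has error $O(GR/\sqrt k+\delta GR)$ after $k$ iterations.

If $\ell<\infty$, then also $\|g-\nabla f(x)\|\le\delta(G+\ell R)$. On a ball of radius $R$, the accelerated method with gradient errors at most $\delta'$ has error $O(\ell R^2/k^2+\delta'R)$ (d'Aspremont 2008).

Run whichever method attains the minimum in (2). Acceleration is used only when $\ell R^2/\epsilon\le(GR/\epsilon)^4$, so $\delta=c(\epsilon/GR)^4$ suffices in both cases. This proves the first claim.

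Suppose now that each $f_i$ is convex. Agent $i$ replaces it by
$$\tilde f_i(x)=\min_{y\in B_R}\Big\{f_i(y)+\frac{G^2}{2\epsilon}\|x-y\|^2\Big\}.$$
On $B_R$, this function is convex, $G$-Lipschitz and $(G^2/\epsilon)$-smooth, and it satisfies $f_i-\epsilon/2\le\tilde f_i\le f_i$. Applying the first claim with accuracy $\epsilon/2$ takes $O(D\,GR/\epsilon)$ rounds. ∎
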